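\documentclass[11pt]{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\supp}{\mathrm{supp}}

\title{Robustly Learning Two Gaussians with One Filter and Two Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Kane's theorem that an equal-weight mixture of two arbitrary Gaussians can be learned in polynomial time, to total variation error $\poly(\eps)$, when an $\eps$-fraction of the samples is adversarial. A single spectral filter either separates the components or makes the first six empirical cumulants accurate. The parameters are obtained from these cumulants by taking a cube root and a square root.
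\end{abstract}

\section{Introduction}

\subsection{Background}

Fitting a mixture of two Gaussians is the problem for which Pearson \cite{pearson} introduced the method of moments. In high dimensions it was solved in polynomial time by Kalai, Moitra and Valiant \cite{kmv}, and with nearly optimal sample complexity by Hardt and Price \cite{hp}. Their algorithms rely on empirical moments, which one outlier can ruin.

Efficient estimators that tolerate a constant fraction of outliers in high dimensions appeared in \cite{dkk,lrv}. These handle a single Gaussian. The case of two arbitrary Gaussians stayed open for four more years, until Kane \cite{kane} settled it for equal weights. His theorem has since been extended to any constant number of components \cite{lm,bdjkkv}. All of these proofs combine several substantial algorithms. Our purpose is to show that Kane's theorem needs much less.

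\subsection{Our Results}

We use the same error model as \cite{kane}.

\begin{definition}[Strong Contamination Model]
A set of $N$ \emph{$\eps$-noisy samples} from $X$ is produced by drawing $N$ independent points from $X$ and letting an adversary, who sees all of them, overwrite up to $\eps N$. The algorithm knows $\eps$, chooses $N$, and receives one such set.
\end{definition}

We prove the main theorem of \cite{kane}, with an explicit exponent.

\begin{theorem}\label{mainThm}
Let $X=(G_1+G_2)/2$, where $G_1,G_2$ are any Gaussians on $\R^d$. There is an algorithm that takes $O(d^{12}/\eps^2)$ $\eps$-noisy samples from $X$, runs in time $\poly(d/\eps)$, and with probability at least $2/3$ outputs an equal-weight mixture $\hat X$ of two Gaussians with $\dtv(X,\hat X)=O(\eps^{1/120})$.
\end{theorem}

The components may coincide, be arbitrarily far apart, or have singular covariances. As in \cite{kane}, arithmetic and standard linear algebra over the reals are treated as exact.

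\subsection{Comparison with Prior Work}

The proof in \cite{kane} handles components of small overlap by importing a sum-of-squares clustering algorithm (see \cite{dhkk,bk}, and also \cite{jv}). For the other mixtures it runs a robust covariance estimator and then robust mean estimators on Hermite tensors. It next decomposes a $4$-tensor, using a case analysis on approximate rank and a series of guesses, and it selects among the guesses by a tournament. Sum-of-squares can be avoided by combining the list-decoding algorithm of \cite{dklpp} with \cite{bdjkkv}. That route proves a more general theorem, but it needs a recursive multifilter, a list-decodable tensor decomposition and again a tournament.

The proof below has one filter, no recursion, no guessing and no tournament. It quotes no result from robust statistics, not even the algorithm for one Gaussian. Beyond elementary probability, it uses three classical inequalities for Gaussian polynomials (Fact \ref{polyFact}) and the Vapnik--Chervonenkis theorem.

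Several of its ideas are borrowed. Filtering, including the use of the current empirical covariance as an upper bound on the true one, comes from \cite{dkk}. Filters that either discard points or split the data appear in \cite{dks,dklpp}. The polynomials of Section \ref{momentSec} are the classical Appell polynomials. Li and Liu \cite[Section 4]{ll} call them adjusted polynomials and bound their variance by iterating a Poincar\'e inequality, as we do; see also \cite{ks}. Our formula for $a^6$ in Lemma \ref{identityLem} is the cumulant form of Kane's sixth-moment identity, and he too contracts tensors against random vectors. Splitting along a direction in which one component is thin is done in \cite{jv} and \cite[Section 5]{bdjkkv}. Noisy square roots of polynomials are computed in an entrywise norm in \cite{bhkx}.

Two steps are, to our knowledge, new. One is to make the Poincar\'e inequality the stopping rule of the filter, and then to use the Appell polynomials of the filtered sample itself. The other is to extract roots of polynomials, with dimension-free error, from one Hessian at a random complex point.

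\subsection{Techniques}

Every Gaussian satisfies a Poincar\'e inequality: a function with small gradient has small variance. Whether the data satisfy such an inequality for polynomials of degree six is an eigenvalue problem. If they do not, we obtain a polynomial that has large variance on the data but is nearly constant on each component. If the two constants are far apart, its sign separates the components. If they are close, the variance comes from outliers, which we down-weight before trying again.

Once the inequality holds, the empirical cumulants of order at most six are accurate in Frobenius norm. One induction proves this for all six orders. Orders one and two already give a robust learner for a single Gaussian, which finishes the job whenever we have separated the components.

To find the parameters, write the log moment generating functions of the components as $v\pm(a+b)$, where $a$ is a linear form and $b$ a quadratic form. The cumulants give $a^6$ explicitly, so a cube root gives $a^2$. They then give $(a+b)^2$ explicitly, so a square root gives $\pm(a+b)$. The sign only decides which component is called $G_1$. To take these roots, we use the fact that a quadratic form is determined by its Hessian at any one point.

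Accurate parameters give small total variation error unless a component is very thin in some direction. In that case a slab separates the components, and we finish as before.

\subsection{Structure of the Paper}

Section \ref{backgroundSec} collects notation and standard facts. Section \ref{filterSec} describes the filter, and Section \ref{momentSec} shows that its output has accurate cumulants. Section \ref{sepSec} learns the mixture from a separating polynomial, and Section \ref{paramSec} learns its parameters from the cumulants. Theorem \ref{mainThm} is proved in Section \ref{combineSec}, and Section \ref{conclusionSec} discusses its limitations.

\section{Background}\label{backgroundSec}

\subsection{Notation}

Throughout, $G_i=N(\mu_i,\Sigma_i)$ and $X=(G_1+G_2)/2$. For a distribution $Y$, we write $\E_Y f$ and $\var_Y f$ for the mean and variance of a function $f$, and $Y(A)$ for the probability of an event $A$. We call $Y$ \emph{isotropic} if it has mean $0$ and covariance $I$. Polynomials have real coefficients, and a \emph{form} is a homogeneous polynomial. All implied constants are absolute. Noise rates are assumed to be below a small absolute constant, since Theorem \ref{mainThm} is trivial otherwise.

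\subsection{Distance Between Gaussians}

\begin{fact}\label{tvFact}
If $\Sigma\succeq\lambda I$ with $0<\lambda\le1$, then $\dtv(N(\mu,\Sigma),N(\mu',\Sigma'))=O(\rho)$, where $\rho=(|\mu-\mu'|+\|\Sigma-\Sigma'\|_F)/\lambda$.
\end{fact}
\begin{proof}
We may assume $\rho\le1/2$. The eigenvalues $1+x_j$ of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ satisfy $\sum x_j^2\le\rho^2$. So the Kullback--Leibler divergence $\frac12|\Sigma^{-1/2}(\mu-\mu')|^2+\frac12\sum(x_j-\log(1+x_j))$ is $O(\rho^2)$, and Pinsker's inequality applies.
\end{proof}

\subsection{Polynomials}

For the first two parts of the next fact see \cite{bogachev}, and for the third see \cite[Theorem 8]{cw}. Singular Gaussians are covered, being affine images of the standard one.

\begin{fact}\label{polyFact}
Let $G=N(\mu,\Sigma)$ and let $f$ be a polynomial of degree at most $m$, where $1\le m\le6$.
\begin{enumerate}[label=(\alph*),nosep]
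\item (Poincar\'e) $\var_G f\le\E_G[\nabla f^T\Sigma\nabla f]$.
\item (Hypercontractivity) $\E_G f^4=O((\E_G f^2)^2)$.
\item (Carbery--Wright) If $\E_G f^2>0$, then $G(f^2\le\gamma^2\,\E_G f^2)=O(\gamma^{1/m})$ for all $\gamma>0$.
\end{enumerate}
\end{fact}

We work with forms in place of symmetric tensors. For $p=\sum p_\alpha t^\alpha$ and $q=\sum q_\alpha t^\alpha$, let
\[
\langle p,q\rangle=\sum_\alpha\alpha!\,p_\alpha q_\alpha=p(\partial_t)q\,\big|_{t=0},\qquad \|p\|^2=\langle p,p\rangle .
\]
Thus $\|\mu\cdot t\|=|\mu|$, and $\|\frac12t^TAt\|=\|A\|_F/\sqrt2$ for symmetric $A$. Let $z$ be a \emph{standard complex Gaussian} vector, meaning that the real and imaginary parts of its coordinates are independent $N(0,1/2)$. Then $\E[z^\alpha\bar z^\beta]$ is $\alpha!$ if $\alpha=\beta$ and is $0$ otherwise. This gives Bargmann's formula \cite{bargmann},
\[
\|p\|^2=\E|p(z)|^2 .
\]
For forms $p,q$ of degree at most $6$ and integers $r\ge1$, we have
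\begin{equation}\label{normEq}
\sum_j\|\partial_jp\|^2=\deg(p)\,\|p\|^2,\qquad \|pq\|=O(\|p\|\,\|q\|),\qquad \|q^r\|\ge\|q\|^r .
\end{equation}
The first is checked on monomials. The second follows from Bargmann's formula, Cauchy--Schwarz, and Fact \ref{polyFact}(b) for the real and imaginary parts of $p(z)$ and $q(z)$. The third follows from Bargmann's formula and Jensen's inequality.

\subsection{Robust Statistics}

The following deterministic condition is all that we need from the samples.

\begin{definition}
A finitely supported distribution $P$ is \emph{$\eps$-good} for a Gaussian $G$ if every polynomial $g$ of degree at most $12$ satisfies
\[
|\E_Pg-\E_Gg|\le\eps\,(\E_Gg^2)^{1/2}\qquad\text{and}\qquad|P(g>0)-G(g>0)|\le\eps .
\]
A finitely supported distribution $Q$ is an \emph{$\eps$-proxy} for $(G_1,G_2)$ if $\dtv(Q,P)\le\eps$ for some $P=(P_1+P_2)/2$ in which each $P_i$ is $\eps$-good for $G_i$.
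\end{definition}

\begin{lemma}\label{sampleLem}
Let $N$ be a large enough constant times $d^{12}/\eps^2$. With probability at least $0.9$, the empirical distribution of $N$ $\eps$-noisy samples from $X$ is a $2\eps$-proxy for $(G_1,G_2)$.
\end{lemma}
\begin{proof}
Condition on the number $N_i$ of clean points drawn from $G_i$, and let $P_i$ be their empirical distribution. With probability $0.99$ we have $|N_i/N-1/2|\le\eps$, and then the noisy empirical distribution is within $2\eps$ of $(P_1+P_2)/2$.

The polynomials of degree at most $12$ form a space of dimension $D=O(d^{12})$. If $\{\phi_j\}$ is an orthonormal basis for its image in $L^2(G_i)$, then $\sum_j(\E_{P_i}\phi_j-\E_{G_i}\phi_j)^2$ has expectation at most $D/N_i$. When this sum is at most $\eps^2$, Cauchy--Schwarz gives the first condition of goodness. The sets $\{g>0\}$ have VC dimension at most $D$, so $\sup_g|P_i(g>0)-G_i(g>0)|$ has expectation $O(\sqrt{D/N_i})$ \cite[Section 8.3]{vershynin}. By Markov's inequality, each $P_i$ is $\eps$-good with probability $0.99$.
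\end{proof}

\begin{lemma}\label{proxyLem}
Let $Q$ be an $\eps$-proxy for $(G_1,G_2)$, with $P$ as in the definition. If $\deg g\le12$ and $\deg f\le6$, then
\begin{enumerate}[label=(\alph*),nosep]
\item $|Q(g>0)-X(g>0)|\le2\eps$;
\item $\E_Pf^2\le2\,\E_Xf^2$, and $\E_{G_i}f^2=O(\E_Qf^2)$ for $i=1,2$;
\item $|\E_Xf-\E_Qf|=O(\sqrt\eps)\,(\E_Qf^2)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. Goodness and hypercontractivity give $\E_{P_i}f^2\le(1+O(\eps))\E_{G_i}f^2$, which implies the first half of (b). For the second half, suppose $\E_{G_i}f^2>0$. By Carbery--Wright, there is a constant $c>0$ such that the event $f^2>c\,\E_{G_i}f^2$ has probability at least $1/2$ under $G_i$. By (a), it has probability at least $1/4-2\eps\ge1/8$ under $Q$, so $\E_Qf^2\ge(c/8)\E_{G_i}f^2$. Finally, goodness and Cauchy--Schwarz give
\[
|\E_Xf-\E_Qf|\le|\E_Xf-\E_Pf|+\sum_x|f(x)|\,|P(x)-Q(x)|\le\eps(\E_Xf^2)^{1/2}+\sqrt{2\eps}\,(\E_Pf^2+\E_Qf^2)^{1/2},
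\]
so (c) follows from (b).
\end{proof}

\subsection{Moment Computations}

Let $M_Y(t)=\E_Ye^{t\cdot x}$. The \emph{cumulant} $\kappa_m(Y)$ is the form of degree $m$ in the Taylor series of $\log M_Y$ at $0$. It can be computed from the moments of $Y$ of order at most $m$. Since $\log M_{G_i}(t)=\mu_i\cdot t+\frac12t^T\Sigma_it$, we can write
\[
\log M_{G_1}=v+(a+b),\qquad\log M_{G_2}=v-(a+b),
\]
where $a=\frac12(\kappa_1(G_1)-\kappa_1(G_2))$ is a linear form, $b=\frac12(\kappa_2(G_1)-\kappa_2(G_2))$ is a quadratic form, and $v$ has degree at most $2$.

\begin{lemma}\label{identityLem}
Write $\kappa_m=\kappa_m(X)$, and let $s$ be one more variable. Then
\[
a^6=45\big(\kappa_6+\tfrac12\kappa_3^2\big),\qquad (sa+b)^2=s^2a^2+2s\kappa_3+2\kappa_4+\tfrac16a^4,\qquad v=\kappa_1+\kappa_2-\tfrac12a^2 .
\]
\end{lemma}
\begin{proof}
We have $\log M_X=v+\log\cosh(a+b)$ and $\log\cosh u=u^2/2-u^4/12+u^6/45-\cdots$. Collecting terms by degree gives
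\[
\kappa_1+\kappa_2=v+\frac{a^2}2,\qquad\kappa_3=ab,\qquad\kappa_4=\frac{b^2}2-\frac{a^4}{12},\qquad\kappa_6=\frac{a^6}{45}-\frac{a^2b^2}2 .
\]
The three identities follow by substitution.
\end{proof}

\section{The Filter}\label{filterSec}

Say that a polynomial $f$ is \emph{$\gamma$-separating} if $\deg f\le6$ and $|G_1(f>0)-G_2(f>0)|\ge1-\gamma$. Say that a distribution $Q$ is \emph{$\delta$-Poincar\'e} if
\begin{equation}\label{poincareEq}
\delta\,\var_Qf\le\E_Q[\nabla f^T\cov(Q)\nabla f]\qquad\text{for all $f$ of degree at most $6$.}
\end{equation}
Both sides are quadratic forms in the coefficients of $f$. So for finitely supported $Q$, one eigenvector computation either verifies \eqref{poincareEq} or finds an $f$ that violates it.

\begin{proposition}\label{filterProp}
Let $\eps\le\delta$, with $\delta$ at most a small enough constant. Given an $\eps$-proxy $Q_0$ for $(G_1,G_2)$, one can compute in polynomial time either an $O(\delta)$-separating polynomial or a $3\eps$-proxy that is $\delta$-Poincar\'e.
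\end{proposition}
\begin{proof}
Start with weights $w\equiv1$ on $\supp(Q_0)$ and repeat the following steps.
\begin{enumerate}
\item Let $Q$ be the measure $wQ_0$ rescaled to have mass $1$. If $Q$ is $\delta$-Poincar\'e, return $Q$.
\item Take $f$ violating \eqref{poincareEq}, normalized so that $\E_Qf=0$ and $\E_Qf^2=1$. If $Q(|f|>1/4)\ge1/2$, return $f$.
\item Multiply $w$ by $1-f^2/F$, where $F$ is the maximum of $f^2$ on $\supp(Q)$.
\end{enumerate}

Let $P$ witness that $Q_0$ is an $\eps$-proxy. Write $Q_0=R+B$, where $R=\min(Q_0,P)$, so that $B$ has mass at most $\eps$. We maintain the invariant that \emph{at least half of the mass removed so far has come from $B$}. It implies that at most $2\eps$ mass has been removed, so $\dtv(Q,Q_0)\le2\eps$ and $Q$ is a $3\eps$-proxy. Step 3 always deletes a point from the support, so there are at most $|\supp(Q_0)|$ rounds. It remains to analyze a round that starts with the invariant and reaches Step 2.

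Let $S=\cov(Q)$. Lemma \ref{proxyLem}(b), applied to the functions $y\cdot(x-\E_Qx)$, shows that $\Sigma_i\preceq O(1)S$. By the Gaussian Poincar\'e inequality, and the same lemma applied to the coordinates of $S^{1/2}\nabla f$,
\[
\var_{G_i}f=O\big(\E_{G_i}|S^{1/2}\nabla f|^2\big)=O\big(\E_Q|S^{1/2}\nabla f|^2\big)=O(\delta).
\]
Let $\nu=\E_{G_1}f$. Lemma \ref{proxyLem}(c) gives $\E_{G_2}f=-\nu+O(\sqrt\eps)$. Therefore
\begin{equation}\label{twoPointEq}
\E_{G_1}(f-\nu)^2=O(\delta)\qquad\text{and}\qquad\E_{G_2}(f+\nu)^2=O(\delta).
\end{equation}
In particular, $|f|$ is within $1/20$ of $|\nu|$ with probability $1-O(\delta)$ under $X$.

If $Q(|f|>1/4)\ge1/2$, then $X(|f|>1/4)\ge1/3$ by Lemma \ref{proxyLem}(a), which forces $|\nu|\ge1/5$. By \eqref{twoPointEq} and Chebyshev's inequality, the returned $f$ is $O(\delta)$-separating.

Otherwise $X(|f|\le1/4)\ge1/3$, which forces $|\nu|\le3/10$. Then \eqref{twoPointEq} gives $\E_Xf^2\le1/6$, so $\E_Pf^2\le1/3$. Since $wR\le P$, Step 3 removes at most $1/(3F)$ mass from $R$. In total it removes at least $(1-2\eps)\E_Qf^2/F\ge2/(3F)$. So the invariant is preserved.
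\end{proof}

When the filter returns a distribution $Q$, we may assume that $Q$ is isotropic. Indeed, let $V$ be the affine hull of $\supp(Q)$. Applying Lemma \ref{proxyLem}(b) to the affine functions that vanish on $V$ shows that $G_1$ and $G_2$ are supported on $V$. If $V$ is a point, we know $X$ exactly. Otherwise, apply an affine map $T:\R^d\to\R^{\dim V}$ that is bijective on $V$ and makes $Q$ isotropic. This preserves the proxy and Poincar\'e properties. A hypothesis found in the new coordinates pulls back to $V$ with the same error, and a separating polynomial $f$ pulls back to $f\circ T$.

\section{Moment Estimation}\label{momentSec}

No further robust estimator is needed, because the cumulants of the filtered sample are already accurate.

\begin{proposition}\label{cumulantProp}
Let $Q$ be an isotropic, $\delta$-Poincar\'e $\eps$-proxy for $(G_1,G_2)$. For $1\le m\le6$,
\[
\|\kappa_m(X)-\kappa_m(Q)\|=O(\sqrt\eps\,\delta^{-m/2})\qquad\text{and}\qquad\|\kappa_m(G_i)-\kappa_m(Q)\|=O(\delta^{-m/2}).
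\]
\end{proposition}
\begin{proof}
To a form $p$ of degree $m\le6$, associate the Appell polynomial
\[
f_p(x)=p(\partial_t)\,\frac{e^{t\cdot x}}{M_Q(t)}\bigg|_{t=0},
\]
which has degree at most $m$. Differentiating in $x_j$ multiplies the fraction by $t_j$, so Leibniz's rule gives $\partial_jf_p=f_{\partial_jp}$. Averaging over $x\sim Q$ turns the fraction into $1$, so $\E_Qf_p=0$ when $m\ge1$. We claim that
\begin{equation}\label{appellEq}
\E_Qf_p^2\le m!\,\delta^{-m}\|p\|^2 .
\end{equation}
For $m=0$ we have $f_p=p$. For $m\ge1$, by \eqref{poincareEq}, induction and \eqref{normEq},
\[
\E_Qf_p^2=\var_Qf_p\le\delta^{-1}\sum_j\E_Qf_{\partial_jp}^2\le(m-1)!\,\delta^{-m}\sum_j\|\partial_jp\|^2=m!\,\delta^{-m}\|p\|^2 .
\]

Now let $(Y,\gamma)$ be either $(X,\sqrt\eps)$ or $(G_i,1)$. By Lemma \ref{proxyLem}, every $f$ of degree at most $6$ with $\E_Qf=0$ satisfies $|\E_Yf|=O(\gamma)(\E_Qf^2)^{1/2}$. Expand $M_Y/M_Q=1+h_1+h_2+\cdots$, where $h_m$ is a form of degree $m$. For $p$ of degree $m\ge1$, the definition of $f_p$ gives $\E_Yf_p=\langle p,h_m\rangle$. Taking $p=h_m$ and using \eqref{appellEq},
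\[
\|h_m\|^2=\E_Yf_{h_m}=O(\gamma\delta^{-m/2})\|h_m\|,\qquad\text{so}\qquad\|h_m\|=O(\gamma\delta^{-m/2}).
\]
Finally, $\kappa_m(Y)-\kappa_m(Q)$ is the part of degree $m$ in $\log(1+h_1+h_2+\cdots)$. This is a fixed linear combination of products $h_{m_1}\cdots h_{m_k}$ with $m_1+\dots+m_k=m$. Each product has norm $O(\gamma^k\delta^{-m/2})$ by \eqref{normEq}, and $\gamma^k\le\gamma$.
\end{proof}

The case $G_1=G_2$ gives the robust learner for one Gaussian that we need. A sharper bound is proved in \cite{dkk}.

\begin{corollary}\label{singleCor}
Given an $\eps$-proxy for $(G,G)$, one can compute in polynomial time a Gaussian $\hat G$ with $\dtv(G,\hat G)=O(\sqrt\eps)$.
\end{corollary}
\begin{proof}
Run the filter with $\delta$ a small constant. No polynomial is $\frac12$-separating for $(G,G)$, so the filter returns a distribution $Q$. Write $G=N(\mu,\Sigma)$ in the coordinates that make $Q$ isotropic. Proposition \ref{cumulantProp} with $m=1,2$ gives $|\mu|+\|\Sigma-I\|_F=O(\sqrt\eps)$. By Fact \ref{tvFact}, we can output $N(0,I)$ in these coordinates.
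\end{proof}

\section{Separated Gaussians}\label{sepSec}

\begin{lemma}\label{sepLem}
Let $\eps\le\gamma$, with $\gamma$ at most a small enough constant. Given an $\eps$-proxy $Q_0$ for $(G_1,G_2)$ and a $\gamma$-separating polynomial $f$, one can compute in polynomial time an equal-weight mixture $\hat X$ of two Gaussians with $\dtv(X,\hat X)=O(\sqrt\gamma)$.
\end{lemma}
\begin{proof}
Let $A=\{f>0\}$, and label the components so that $G_1(A^c)\le\gamma$ and $G_2(A)\le\gamma$. Let $P_1,P_2$ be as in the definition of a proxy. The restriction of $2Q_0$ to $A$ differs from $P_1$, in $\ell^1$, by at most $4\eps+P_1(A^c)+P_2(A)\le8\gamma$. So $Q_0$ conditioned on $A$ is an $8\gamma$-proxy for $(G_1,G_1)$. Likewise, $Q_0$ conditioned on $A^c$ is an $8\gamma$-proxy for $(G_2,G_2)$. Apply Corollary \ref{singleCor} to each and return the equal-weight mixture of the two answers.
\end{proof}

\section{Parameter Estimation}\label{paramSec}

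Lemma \ref{identityLem} reduces finding the parameters to recovering a quadratic form from its square or cube. We first show that this can be done with no loss depending on the dimension.

\begin{lemma}\label{rootLem}
Let $r\in\{2,3\}$ and let $q$ be an unknown quadratic form. Given $\eta>0$ and a form $p$ of degree $2r$ with $\|p-q^r\|\le\eta$, one can compute in polynomial time a quadratic form $\hat q$ such that, with probability at least $0.99$,
\[
\|\hat q-\sigma q\|=O(\eta^{1/r}),
\]
where $\sigma=1$ if $r=3$ and $\sigma\in\{1,-1\}$ if $r=2$.
\end{lemma}
\begin{proof}
Let $C$ be a large constant. If $\|p\|\le C\eta$, then $\|q\|^r\le\|q^r\|\le(C+1)\eta$, and we return $0$. Otherwise, draw a standard complex Gaussian $z$. For each of the $r$ roots $\zeta$ of $\zeta^r=p(z)$, compute the Hessian at $z$ of the corresponding branch of $p^{1/r}$:
\begin{equation}\label{hessianEq}
H=\zeta\left(\frac{\nabla^2p(z)}{r\,p(z)}-\frac{(r-1)\,\nabla p(z)\nabla p(z)^T}{r^2\,p(z)^2}\right).
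\end{equation}
Choose an $H$ that minimizes $\|\mathrm{Im}\,H\|_F$, and return $\hat q(t)=\frac12t^T(\mathrm{Re}\,H)t$.

Put $\theta=\eta/\|q\|^r$. Since $(C-1)\eta\le\|q^r\|=O(\|q\|^r)$, we have $\theta=O(1/C)$. We will show that the error is $O(\theta\|q\|)$, which is at most $O(\theta^{1/r}\|q\|)=O(\eta^{1/r})$. Multiplying $q$ by $\lambda>0$ and $p$ by $\lambda^r$ multiplies $H$ by $\lambda$, so we may assume that $\|q\|=1$ and $\|p-q^r\|\le\theta$.

For any form $g$ of degree at most $6$, Bargmann's formula and \eqref{normEq} give
\[
\E\big[\,|g(z)|^2+|\nabla g(z)|^2+\|\nabla^2g(z)\|_F^2\,\big]=O(\|g\|^2).
\]
Also $\E[q(z)^2]=0$, so $\E(\mathrm{Re}\,q(z))^2=1/2$. By Markov's inequality and Carbery--Wright, the following all hold with probability $0.99$, with constants independent of $C$:
\begin{itemize}[nosep]
\item the value, gradient and Hessian of $q^r$ at $z$ have norm $O(1)$;
\item the value, gradient and Hessian of $p-q^r$ at $z$ have norm $O(\theta)$;
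\item $|q(z)|=\Omega(1)$.
\end{itemize}
Hence $p(z)=q(z)^r(1+O(\theta))$. For $C$ large, the roots $\zeta$ are therefore $\omega q(z)(1+O(\theta))$, one for each $r$th root of unity $\omega$.

Replace $p$ by $q^r$ and $\zeta$ by $\omega q(z)$ in \eqref{hessianEq}. By the chain rule, the right side becomes exactly $\omega\nabla^2q$. Each of the factors $\zeta$, $1/p(z)$, $\nabla p(z)$ and $\nabla^2p(z)$ has norm $O(1)$ and changes by $O(\theta)$ under this replacement. So
\[
\|H-\omega\nabla^2q\|_F=O(\theta).
\]
The matrix $\nabla^2q$ is real and has Frobenius norm $\sqrt2$. Thus $\|\mathrm{Im}\,H\|_F$ is $O(\theta)$ when $\omega$ is real and exceeds $1$ when it is not. The chosen $H$ therefore has $\omega$ real, and $\|\hat q-\omega q\|=O(\theta)$.
\end{proof}

It matters that $z$ is complex. The form $\sum_jt_j^2/\sqrt{2d}$ has norm $1$, but its value at a real Gaussian point is about $\sqrt{d/2}$.

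\begin{proposition}\label{paramProp}
Let $\delta\le1$. Given an isotropic, $\delta$-Poincar\'e $\eps$-proxy $Q$ for $(G_1,G_2)$, one can compute in polynomial time vectors $\hat\mu_i$ and symmetric matrices $\hat\Sigma_i$ such that, with probability at least $0.98$ and after possibly exchanging $G_1$ and $G_2$,
\[
|\hat\mu_i-\mu_i|+\|\hat\Sigma_i-\Sigma_i\|_F=O(\eps^{1/12}/\delta)\qquad\text{for }i=1,2 .
\]
\end{proposition}
\begin{proof}
Let $k_m=\kappa_m(Q)$ and $L=\delta^{-1/2}\ge1$. The first bound of Proposition \ref{cumulantProp} says that $\|k_m-\kappa_m(X)\|=O(\sqrt\eps L^m)$. The second gives $\|a\|=O(L)$ and $\|b\|=O(L^2)$, so $\|\kappa_3(X)\|=\|ab\|=O(L^3)$. We use the identities of Lemma \ref{identityLem} in turn, bounding products by \eqref{normEq}.

First, $45(k_6+\frac12k_3^2)$ is within $O(\sqrt\eps L^6)$ of $(a^2)^3$. Lemma \ref{rootLem} with $r=3$ returns a quadratic form $\hat q$ with $\|\hat q-a^2\|=O(\eps^{1/6}L^2)$.

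Second, $s^2\hat q+2sk_3+2k_4+\frac16\hat q^2$ is a form of degree $4$ in $(s,t)$ that is within $O(\eps^{1/6}L^4)$ of $(sa+b)^2$. Lemma \ref{rootLem} with $r=2$ returns a form $cs^2+s\hat a(t)+\hat b(t)$ within $O(\eps^{1/12}L^2)$ of $\pm(sa+b)$. Exchanging the components negates both $a$ and $b$, so we may take the sign to be $+$. Terms with different powers of $s$ are orthogonal, so $\|\hat a-a\|+\|\hat b-b\|=O(\eps^{1/12}L^2)$.

Third, the polynomials $k_1+k_2-\frac12\hat q\pm(\hat a+\hat b)$ are within $O(\eps^{1/12}L^2)$ of $v\pm(a+b)$, which are the polynomials $\mu_i\cdot t+\frac12t^T\Sigma_it$. We read $\hat\mu_i$ and $\hat\Sigma_i$ off their coefficients.
\end{proof}

\section{Putting Everything Together}\label{combineSec}

\begin{proof}[Proof of Theorem \ref{mainThm}]
Let $\delta=\eps^{1/60}$ and let $Q_0$ be the empirical distribution of the noisy samples. By Lemma \ref{sampleLem}, it is a $2\eps$-proxy with probability $0.9$. If at any point we find an $O(\delta)$-separating polynomial, Lemma \ref{sepLem} gives a mixture with error $O(\sqrt\delta)=O(\eps^{1/120})$, and we are done.

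Run the filter of Proposition \ref{filterProp} on $Q_0$. If it does not return such a polynomial, it returns a $\delta$-Poincar\'e $6\eps$-proxy $Q$, which we make isotropic. With probability $0.98$, Proposition \ref{paramProp} then gives estimates $\hat\mu_i,\hat\Sigma_i$ with error $O(\eps^{1/12}/\delta)=O(\delta^4)$.

If $\hat\Sigma_1,\hat\Sigma_2\succeq\delta^3I$, return the equal-weight mixture of the $N(\hat\mu_i,\hat\Sigma_i)$. Its error is $O(\delta)$ by Fact \ref{tvFact}.

Otherwise, we find a unit vector $y$ with, say, $y^T\hat\Sigma_1y<\delta^3$. Let $\ell(x)=y\cdot(x-\hat\mu_1)$. Then $\E_{G_1}\ell^2=O(\delta^3)$, so Markov's inequality gives $G_1(\ell^2>\delta^2)=O(\delta)$. On the other hand, Proposition \ref{cumulantProp} with $m=2$ gives $\E_X\ell^2\ge y^T\cov(X)y\ge1-O(\sqrt\eps/\delta)$. Hence $\E_{G_2}\ell^2=2\E_X\ell^2-\E_{G_1}\ell^2\ge1$, and Fact \ref{polyFact}(c) with $m=1$ gives $G_2(\ell^2\le\delta^2)=O(\delta)$. So $\ell^2-\delta^2$ is $O(\delta)$-separating, and we are again done.

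Every step takes time polynomial in $d$ and the number of samples. The only sources of failure are the sample and the two complex Gaussian points, so the algorithm succeeds with probability at least $0.88$.
\end{proof}

\section{Conclusions and Further Work}\label{conclusionSec}

The whole algorithm runs the filter at most three times and evaluates two roots. We have not optimized the exponent $1/120$ or the sample size.

The step most closely tied to two equally weighted components is Lemma \ref{identityLem}, which rests on the expansion of $\log\cosh$. For other weights, or more components, one could try to solve the one-dimensional moment equations at a random complex point and differentiate the solution implicitly, as \eqref{hessianEq} does for the equation $q^r=p$. This would require a quantitative treatment of the parameters at which those equations degenerate, which we have not carried out. It would be interesting to know whether it leads to a comparably short proof of the theorems of \cite{lm,bdjkkv}.

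\end{document}
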